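# The Hardest Population Spectrum for Large-Dimensional Covariance Matrix Estimation under Stein-Type Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal nonlinear shrinkage leaves a residual loss that depends on the population eigenvalues. This paper asks which spectra make that loss large. The ratio of dimension to sample size converges to a limit in $(0,1)$, and the spectrum is bounded away from zero and infinity. There are four results.

1. Under the Inverse Stein's loss, the minimal limiting loss is an explicit integral of the population spectrum. No Marčenko–Pastur equation has to be solved.
2. That quantity is strictly concave in the spectrum, and it increases whenever the ratios between eigenvalues increase. Under Stein's loss, this monotonicity is false.
3. Given a bound $\kappa>1$ on the condition number, the hardest spectrum for the Inverse Stein's loss is unique up to scale and has isolated atoms at both ends. For $\kappa$ near one, it consists of these two atoms.
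4. For normal data, under Stein's loss and its inverse and symmetrized versions, the minimax risk over all estimators converges to the loss at a hardest spectrum. As $\kappa\to\infty$ afterwards, we find the exact term of order $(\log\kappa)^{-2}$ and the limiting shape of the hardest spectra.

KEY WORDS: Condition number, least favorable distribution, minimax risk, nonlinear shrinkage, Stein's loss.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

When the number of variables is comparable to the sample size, even the best eigenvalue shrinkage generally fails to recover a covariance matrix. Ledoit and Wolf (2013) determine how close it comes. For Stein's loss, the Inverse Stein's loss and the Symmetrized Stein's loss, they find the optimal limiting shrinkage function, and with it the minimal limiting loss $L(H)$ at a population spectral distribution $H$.

Their simulations vary the condition number and the shape of $H$ in order to compare two estimators. This suggests a question about the benchmark itself: which spectra are hard? If all eigenvalues are equal, then $L(H)=0$. Pulling them apart leaves less to gain from shrinkage, but it also makes the sample eigenvectors more accurate. It is not evident which effect wins.

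The available formulas do not settle the matter, because they depend on $H$ through the boundary values of the solution of a nonlinear equation. Later work has widened their scope. Ding et al. (2024) give asymptotic risks for twelve loss functions, and Donoho et al. (2018) obtain explicit losses when all but finitely many eigenvalues are equal. At the other extreme, James and Stein (1961) find the minimax risk under Stein's loss when the spectrum is unrestricted. Won et al. (2013) bound the condition number of the estimator. We know of no comparison theorem for $L(H)$, and no exact asymptotic minimax risk under a bound on the population condition number.

Our starting point is a closed form for $L(H)$ under the Inverse Stein's loss. This loss is proportional to the expected deficit in out-of-sample Gaussian log-likelihood, and its optimal shrinkage function is the familiar Frobenius-optimal one. The formula shows that mixing spectra and spreading eigenvalues both make estimation harder. It also turns the search for the hardest spectrum into a strictly concave program. A second identity, valid for all three losses, handles large condition numbers.

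The conclusions parallel the theory of a bounded normal mean. There the least favorable prior has two points on a short interval (Casella and Strawderman, 1981), and a squared-cosine limiting shape on a long one (Bickel, 1981). Those arguments use the linearity of the integrated risk in the prior, which has no counterpart here: the limiting loss of a fixed shrinkage function is nonlinear in $H$. The planar curve behind our formula is known. Ledoit and Wolf (2017) use it for computation, and its additive analogue is due to Biane (1997).

Section 2 sets up the problem. Section 3 gives the closed form and the comparison theorems. Section 4 treats bounded condition numbers, and Section 5 concludes. The proofs are in the appendix.

## 2 Minimal Loss in Large Dimensions

### 2.1 Framework

**Assumption 2.1** (Dimension). *The dimension $p$ and the sample size $n$ satisfy $p/n\to c\in(0,1)$.*

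**Assumption 2.2** (Population Covariance Matrix). *The eigenvalues of $\Sigma_n$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly to $H$.*

**Assumption 2.3** (Data Generating Process). *We observe $Y_n=X_n\Sigma_n^{1/2}$, where the $n\times p$ matrix $X_n$ has i.i.d. entries from a fixed law with mean zero, variance one and finite 12th moment.*

The value $c\in(0,1)$ is fixed throughout. A *spectrum* is any probability distribution with compact support in $(0,\infty)$, and $H^{-1}$ is its left-continuous quantile function.

Let $S_n=Y_n'Y_n/n$ have eigenvalues $\lambda_1\le\dots\le\lambda_p$ and eigenvectors $v_1,\dots,v_p$. The empirical distribution of the $\lambda_i$ converges almost surely to a distribution $F$ with continuous density $f$. Its Stieltjes transform $m_F(z)=\int(x-z)^{-1}dF(x)$ extends continuously from the upper half-plane $\mathbb C^+$ to the real line (Silverstein, 1995; Silverstein and Choi, 1995). Put

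$$w(z):=1-c-cz\,m_F(z),\qquad V(w):=2\operatorname{Re}w-1+c,$$

$$\varphi^*(x):=\frac{x}{V(w(x))},\qquad \varphi^\circ(x):=\frac{x}{|w(x)|^2}.$$

We use three further known facts. First, by Ledoit and Péché (2011, Theorems 4 and 5), almost surely in the weak sense,

$$\frac1p\sum_i v_i'\Sigma_n^{-1}v_i\,\delta_{\lambda_i}\to\frac{dF}{\varphi^*},\qquad \frac1p\sum_i v_i'\Sigma_nv_i\,\delta_{\lambda_i}\to\varphi^\circ\,dF.\tag{2.1}$$

Second, by multiplicativity of determinants (Ledoit and Wolf, 2013, Lemma A.7),

$$\int\log t\,dH(t)-\int\log x\,dF(x)=\gamma:=1+\frac{1-c}{c}\log(1-c).\tag{2.2}$$

Third, the min–max principle and the limits of the extreme eigenvalues of $X_n'X_n/n$ (Bai and Yin, 1993) give

$$(1-\sqrt c)^2\le F^{-1}(q)/H^{-1}(q)\le(1+\sqrt c)^2,\qquad 0<q<1.\tag{2.3}$$

### 2.2 Three Loss Functions

**Definition 2.1** (Loss Functions). *Stein's loss is*

$$\mathcal L^S(\Sigma,\widehat\Sigma):=\tfrac1p\operatorname{Tr}(\Sigma^{-1}\widehat\Sigma)-\tfrac1p\log\det(\Sigma^{-1}\widehat\Sigma)-1.$$

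*The Inverse Stein's loss is $\mathcal L^{SINV}(\Sigma,\widehat\Sigma):=\mathcal L^S(\Sigma^{-1},\widehat\Sigma^{-1})$. The Symmetrized Stein's loss $\mathcal L^{SSYM}$ is the average of the two.*

Ledoit and Wolf (2013) show that the optimal limiting shrinkage functions are $\varphi^*$, $\varphi^\circ$ and $\sqrt{\varphi^*\varphi^\circ}$, respectively. By (2.1) and (2.2), the resulting limiting losses are

$$L(H):=\int g(w(x))\,dF(x),\tag{2.4}$$

where

$$g^S=\gamma+\log V(w),\qquad g^{SINV}=-\gamma-\log|w|^2,\qquad g^{SSYM}=\frac{\sqrt{V(w)}}{|w|}-1.$$

We drop the superscript in statements that hold for all three losses. Rescaling $H$ leaves $L(H)$ unchanged.

## 3 Comparing Population Spectra

### 3.1 A Closed Form under the Inverse Stein's Loss

**Theorem 3.1.** *For every $c\in(0,1)$ and every spectrum $H$,*

$$L^{SINV}(H)=\gamma-\frac4\pi\int_0^\pi\!\!\int_0^\infty\left(\int\frac{t^2\,dH(t)}{t^2-2tr\cos\theta+r^2}-\frac1c\right)_{\!+}\frac{dr}{r}\,\sin^2\theta\,d\theta.\tag{3.1}$$

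See Appendix B.1 for the proof. The only nonlinearity in $H$ is the positive part. To abbreviate, write $u=re^{i\theta}\in\mathbb C^+$ and

$$K_t(u):=\frac{t^2}{|t-u|^2},\qquad K_H:=\int K_t\,dH(t),\qquad d\nu:=\frac4\pi\sin^2\theta\,\frac{dr}r\,d\theta.$$

Then (3.1) says that $L^{SINV}=\gamma-\Phi$, where $\Phi(H):=\int(K_H-1/c)_+\,d\nu$.

### 3.2 Mixing and Spreading

**Theorem 3.2.** *For distinct spectra $H_0,H_1$ and $0<s<1$,*

$$L^{SINV}\big((1-s)H_0+sH_1\big)>(1-s)L^{SINV}(H_0)+sL^{SINV}(H_1).$$

**Definition 3.1** (Spread). *$H_1$ is more spread than $H_0$ if $H_1^{-1}(q)/H_0^{-1}(q)$ is nondecreasing in $q$.*

This is the star order (Shaked and Shanthikumar, 2007). For two sorted lists of eigenvalues, it means that every ratio of a later eigenvalue to an earlier one is at least as large under $H_1$.

**Theorem 3.3.** *If the spectrum $H_1$ is more spread than the spectrum $H_0$, then $L^{SINV}(H_1)\ge L^{SINV}(H_0)$. Equality holds only if $H_1$ is a rescaling of $H_0$.*

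Both theorems are proved in Appendix B.2. Under this loss, the improvement in the eigenvectors never compensates for the added spread.

### 3.3 Stein's Loss Is Not Monotone

**Proposition 3.1.** *Let $0<t<1-\sqrt c$ and $H_{\varepsilon,t}:=\varepsilon\delta_t+(1-\varepsilon)\delta_1$. Then*

$$\lim_{\varepsilon\to0}\frac{L^S(H_{\varepsilon,t})}{\varepsilon}=\log\Big(1-\frac{ct}{1-c-t}\Big)+\frac{c}{1-c-t}.\tag{3.2}$$

*The right-hand side is strictly increasing for $t<(1-c)/2$. Hence Theorem 3.3 fails for $L^S$, for every $c\in(0,1)$.*

See Appendix B.3 for the proof. The limit (3.2) is a counterpart, for small eigenvalues, of the spiked-model loss of Donoho et al. (2018). It shows that pushing a thin cluster of small eigenvalues toward zero can make estimation easier.

## 4 Bounded Condition Number

Fix $\kappa>1$, and let $\mathcal P_\kappa$ be the set of spectra supported in $[1,\kappa]$.

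### 4.1 The Minimax Risk

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and that the rows of $Y_n$ are independent $N(0,\Sigma)$. For each of the three losses,*

$$\lim_{n\to\infty}\ \inf_{\widehat\Sigma}\ \sup_{\operatorname{cond}(\Sigma)\le\kappa}\mathbb E\,\mathcal L(\Sigma,\widehat\Sigma)=\max_{H\in\mathcal P_\kappa}L(H),$$

*where the infimum is over all positive definite estimators. A nonlinear shrinkage estimator attains the limit.*

See Appendix C.1 for the proof. We call a maximizer *least favorable*.

### 4.2 The Least Favorable Spectrum under the Inverse Stein's Loss

Define

$$\Omega_H:=\{u\in\mathbb C^+:K_H(u)>1/c\},\qquad D_H(t):=\int_{\Omega_H}K_t\,d\nu.$$

**Theorem 4.2.** *For $c\in(0,1)$ and $\kappa>1$, the functional $L^{SINV}$ has exactly one maximizer $H_\kappa$ in $\mathcal P_\kappa$.*

*(i) A spectrum $H\in\mathcal P_\kappa$ equals $H_\kappa$ if and only if every point of its support minimizes $D_H$ over $[1,\kappa]$.*

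*(ii) The points $1$ and $\kappa$ are atoms of $H_\kappa$ and are isolated in its support.*

*(iii) There is $\kappa_0(c)>1$ such that $H_\kappa$ is supported on $\{1,\kappa\}$ whenever $\kappa\le\kappa_0(c)$.*

See Appendix C.2 for the proof. Part (i) allows a candidate to be certified by inspecting one function of one variable. By part (ii), no spectrum with a density is least favorable.

### 4.3 Large Condition Numbers

For real $r$, write $V=2r-1+c$ and set

$$a^S(r):=\frac1{V^2},\qquad a^{SINV}(r):=\frac1{r^2},\qquad a^{SSYM}(r):=\frac{\sqrt V}{4r}\Big(\frac1V+\frac1r\Big)^2.$$

With $r_q:=1-c+cq$, define for each loss

$$L_\infty:=\int_0^1g(r_q)\,dq,\qquad A:=\int_0^1a(r_q)^{1/3}dq,\qquad \Lambda(q):=\frac1A\int_0^qa(r_s)^{1/3}ds.$$

**Theorem 4.3.** *Fix $c\in(0,1)$ and one of the three losses.*

*(i) Every spectrum satisfies $L(H)<L_\infty$.*

*(ii) As $\kappa\to\infty$,*

$$\max_{H\in\mathcal P_\kappa}L(H)=L_\infty-\frac{2\pi^2c^2A^3/3+o(1)}{(\log\kappa)^2}.$$

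*(iii) For any choice of maximizers $H_\kappa$, we have $\log H_\kappa^{-1}(q)/\log\kappa\to\Lambda(q)$ uniformly in $q\in(0,1)$.*

See Appendix C.3 for the proof. For the first two losses the constants are as follows.

| | Stein's loss | Inverse Stein's loss |
|---|---|---|
| $L_\infty$ | $\int_0^1\log\frac{1-c+2cq}{1-c+cq}\,dq$ | $\gamma$ |
| $2\pi^2c^2A^3/3$ | $\frac{9\pi^2}{4c}\big[(1+c)^{1/3}-(1-c)^{1/3}\big]^3$ | $\frac{18\pi^2}{c}\big[1-(1-c)^{1/3}\big]^3$ |
| $\Lambda(q)$ | $\frac{(1-c+2cq)^{1/3}-(1-c)^{1/3}}{(1+c)^{1/3}-(1-c)^{1/3}}$ | $\frac{(1-c+cq)^{1/3}-(1-c)^{1/3}}{1-(1-c)^{1/3}}$ |

The value $L_\infty^S$ is the limit of the unrestricted minimax risk of James and Stein (1961). Part (ii) therefore measures what a large but finite bound on the condition number is worth.

Scale invariance might suggest that the hardest log-eigenvalues are uniformly distributed. For both losses in the table, their limiting density is instead an increasing parabolic arc. Its top-to-bottom ratio is $[(1+c)/(1-c)]^{2/3}$ under Stein's loss and $(1-c)^{-2/3}$ under the Inverse Stein's loss.

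## 5 Concluding Remarks

For $c<1$, the minimal Inverse Stein's loss is an explicit, strictly concave functional of the population spectrum that increases with spread. Under a bound on the condition number, its maximizer passes from two atoms at small $\kappa$ to a parabolic profile on the logarithmic scale as $\kappa\to\infty$. Stein's loss obeys a similar law for large $\kappa$, although it is not monotone in spread.

Several questions remain. We have not computed the largest possible $\kappa_0(c)$. The analogy with a bounded normal mean suggests that $H_\kappa$ has finite support for every $\kappa$, but we have not proved this. Uniqueness under the other two losses and the case $c\ge1$ are also left open.

# Appendix

## A Preliminaries

Define

$$\zeta(u):=u+cu\int\frac{t}{u-t}\,dH(t),\qquad\text{so that}\qquad\operatorname{Im}\zeta(u)=\big(1-cK_H(u)\big)\operatorname{Im}u.\tag{A.1}$$

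The equation of Silverstein (1995) states that, for $z\in\mathbb C^+$, the number $u(z):=z/w(z)$ is the unique solution in $\mathbb C^+$ of $\zeta(u)=z$. Thus $\zeta$ maps $\{u\in\mathbb C^+:K_H(u)<1/c\}$ conformally onto $\mathbb C^+$.

**Lemma A.1.**

*(i) We have $|w-1|\le\sqrt c$ on the closed upper half-plane. In particular, $V(w)\ge(1-\sqrt c)^2$.*

*(ii) For real $x$, the equation $\zeta(u)=x$ has a solution in $\mathbb C^+$ if and only if $f(x)>0$. That solution is $u=u(x)$, and*

$$c\pi f(x)=\frac{\operatorname{Im}u}{|u|^2},\qquad\varphi^*(x)=\frac{J_1}{J_0},\qquad\varphi^\circ(x)=\frac{J_2}{J_1},\qquad J_k:=c\int\frac{t^k\,dH(t)}{|t-u|^2}.\tag{A.2}$$

*(iii) Let $H_k\to H$ weakly, with supports in a common compact subset of $(0,\infty)$, and let $x_k\to x>0$. Then $f_k(x_k)\to f(x)$, and $w_k(x_k)\to w(x)$ if $f(x)>0$. Moreover, $L(H_k)\to L(H)$ and $\Phi(H_k)\to\Phi(H)$.*

**Proof.** (i) For $z\in\mathbb C^+$ we have $w-1=c\int t(u-t)^{-1}dH$ and $K_H(u)<1/c$. Apply Cauchy–Schwarz, and then continuity. It follows that $u(\cdot)$ is also continuous up to the real line.

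(ii) On the real line, $\operatorname{Im}w=-c\pi xf(x)$. So $u(x)\in\mathbb C^+$ exactly when $f(x)>0$, and then $\zeta(u(x))=x$ and the formula for $f$ holds. Conversely, $\zeta$ is an open map, so any solution in $\mathbb C^+$ is a limit of points $u(z)$ with $z\to x$. It therefore equals $u(x)$.

By (A.1), $J_2=1$. Taking imaginary parts in

$$\frac xu=1+c\int\frac{t\,dH}{u-t},\qquad\frac{x}{u^2}-\frac{1-c}u=c\int\frac{dH}{u-t}$$

gives $J_1=x/|u|^2$ and $J_0=V(w)/|u|^2$. This proves (A.2).

(iii) We have $\zeta_k\to\zeta$ locally uniformly on $\mathbb C^+$. If $f(x)>0$, Hurwitz's theorem and (ii) give $u_k(x_k)\to u(x)$. If $f(x)=0$, then by (ii) the sequence $u_k(x_k)$ has no limit point in $\mathbb C^+$. Its modulus is bounded above and below by (i), so $f_k(x_k)\to0$. Dominated convergence, using (i) and (2.3), gives the claim for $L$.

For $\Phi$, let $B_t:=\{u\in\mathbb C^+:|u-t|<\sqrt c\,t\}$, the set where $K_t>1/c$. If $H$ is supported in $[t_1,t_2]$, then

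$$\bigcap_{t\in[t_1,t_2]}B_t\subset\Omega_H\subset\bigcup_{t\in[t_1,t_2]}B_t.\tag{A.3}$$

The union is bounded and stays away from zero. The Lebesgue density of $\nu$ is $(4/\pi)(\operatorname{Im}u)^2/|u|^4$, and $K_t(u)(\operatorname{Im}u)^2\le t^2$. Dominated convergence applies again. ∎

By (A.2), on $\{f>0\}$ the shrinkage functions take values in the convex hull of the support of $H$. In particular, $L(\delta_t)=0$.

## B Proofs of Results in Section 3

### B.1 Proof of Theorem 3.1

By Lemma A.1(iii), we may assume that $H$ has finite support. Then $\zeta$ is rational. The boundary of $\Omega_H$ consists of real segments and the algebraic curve $\Gamma:=\{u\in\mathbb C^+:K_H=1/c\}$.

On $\Gamma$, the derivative $\zeta'(u)=1-c\int t^2(u-t)^{-2}dH$ has positive real part, because $\operatorname{Re}(u-t)^{-2}<|u-t|^{-2}$. So $\Gamma$ is smooth. By Lemma A.1(ii), it is parametrized bijectively by $u(x)$ for $x\in\{f>0\}$, and $|\zeta'|\,|du|=dx$.

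Set

$$\psi:=-\operatorname{Im}\zeta,\qquad P(u):=\frac{\operatorname{Im}u}{|u|^2},\qquad G:=P\log|u|^2.$$

Both $\psi$ and $P$ are harmonic. Since $P$ is homogeneous of degree $-1$, we get $\Delta G=-4P/|u|^2$. Apply Green's identity

$$\iint\psi\,\Delta G=\oint(\psi\,\partial_nG-G\,\partial_n\psi)$$

to $\Omega_H$ with a half-disc of radius $\varepsilon$ removed around each atom. The boundary has three kinds of pieces.

- On the real segments, $\psi=G=0$.
- On $\Gamma$, $\psi=0$ and $\partial_n\psi=-|\zeta'|$. By (A.2), the contribution is $c\pi\int\log|u(x)|^2dF(x)$.
- Near an atom $t$ of mass $b$, write $u=t+\varepsilon e^{i\vartheta}$. The leading terms are $\psi\sim cbt^2\varepsilon^{-1}\sin\vartheta$ and $G\sim\varepsilon t^{-2}\log(t^2)\sin\vartheta$, and $\partial_n=-\partial_\varepsilon$. The integrand is $-2cb\,\varepsilon^{-1}\log(t^2)\sin^2\vartheta+O(1)$, so the contribution tends to $-c\pi b\log t^2$.

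By (A.1), the area integral tends to $-c\pi\Phi(H)$. Therefore

$$\int\log|u(x)|^2dF(x)=2\int\log t\,dH(t)-\Phi(H).$$

Since $w=x/u$, equations (2.2) and (2.4) give $L^{SINV}=-\gamma+2\gamma-\Phi$. ∎

### B.2 Proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** The functional $\Phi$ is convex because $K_H$ is linear in $H$. Equality in the convexity inequality forces $\operatorname{Im}\zeta_0\cdot\operatorname{Im}\zeta_1\ge0$ almost everywhere on $\mathbb C^+$, hence everywhere.

Since both maps are open, the sets $\{\operatorname{Im}\zeta_0>0\}$ and $\{\operatorname{Im}\zeta_1>0\}$ then coincide. So $\zeta_1\circ u_0$ is a conformal automorphism of $\mathbb C^+$. It is asymptotic to $z$ at infinity, and is therefore a real translation. Thus $\zeta_1-\zeta_0$ is a real constant on $\mathbb C^+$. Stieltjes inversion gives $t^2dH_0=t^2dH_1$, so $H_0=H_1$. ∎

The next lemma is a single-crossing argument, applied along each ray from the origin.

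**Lemma B.1.** *The function $D_H$ is continuously differentiable on $(0,\infty)$. Let $t(q)=H^{-1}(q)$, and let $b$ be bounded and nondecreasing on $(0,1)$. Then*

$$\int_0^1b(q)\,t(q)\,D_H'(t(q))\,dq\le0.$$

*The integral is zero if $b$ is constant. It is strictly negative if neither $b$ nor $t(\cdot)$ is constant.*

**Proof.** On $\Omega_H$ we have $|\partial_tK_t|(\operatorname{Im}u)^2\le C/|t-u|$, locally uniformly in $t$. These bounds are uniformly integrable in the plane. This justifies differentiation under the integral and the uses of Fubini's theorem below.

For fixed $\theta$, the set $\{r:re^{i\theta}\in\Omega_H\}$ is a union of disjoint intervals $(r_1,r_2)$. Write $u_j=r_je^{i\theta}$. Since $t\,\partial_tK_t=-r\,\partial_rK_t$,

$$tD_H'(t)=\frac4\pi\int_0^\pi\sin^2\theta\sum_{(r_1,r_2)}d(t)\,d\theta,\tag{B.1}$$

where

$$d(t):=K_t(u_1)-K_t(u_2)=\frac{t^2(r_2-r_1)(r_1+r_2-2t\cos\theta)}{|t-u_1|^2\,|t-u_2|^2}.$$

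We have $\int d\,dH=0$, because $K_H(u_1)=K_H(u_2)=1/c$. Also $\cos\theta>0$ by (A.3), so $d$ is positive to the left of some $t_*$ and negative to its right.

Choose $b_*$ with $b\le b_*$ on $\{t(q)<t_*\}$ and $b\ge b_*$ on $\{t(q)>t_*\}$. Then

$$\int_0^1b(q)\,d(t(q))\,dq=\int_0^1(b(q)-b_*)\,d(t(q))\,dq\le0.$$

If $t(\cdot)$ is not constant, both sets have positive measure, since $d$ has mean zero. They are an initial and a final segment of $(0,1)$, so equality forces $b$ to be constant. Finally, $\Omega_H$ is open, and it is nonempty by Lemma A.1(ii) and the openness of $\zeta$. Integrating over $\theta$ proves the lemma. ∎

**Proof of Theorem 3.3.** Let $b=\log(H_1^{-1}/H_0^{-1})$, and let $H_s$ have quantile function $t_s=H_0^{-1}e^{sb}$. For each $u$, the map $s\mapsto(K_{H_s}(u)-1/c)_+$ is Lipschitz, with derivative $\mathbb 1\{u\in\Omega_{H_s}\}\,\partial_sK_{H_s}(u)$ for almost every $s$. By Fubini's theorem,

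$$\Phi(H_1)-\Phi(H_0)=\int_0^1\!\!\int_0^1b(q)\,t_s(q)\,D_{H_s}'(t_s(q))\,dq\,ds.$$

If $b$ is not constant, neither is $t_s$ for $s>0$. The theorem now follows from Lemma B.1. ∎

### B.3 Proof of Proposition 3.1

Here $\Gamma$ has the equation

$$\frac{c(1-\varepsilon)}{|u-1|^2}+\frac{c\varepsilon t^2}{|u-t|^2}=1.$$

Choose $\delta\in(0,t)$ so that $c/|u-1|^2\le1-\delta$ whenever $|u-t|\le\delta$. Let $N:=\{x:f(x)>0,\ |u(x)-t|\le\delta\}$, and put $h:=1/\varphi^*$.

On $N$, the distance $|u-t|$ is of exact order $\sqrt\varepsilon$. Hence, uniformly on $N$, we have $u\to t$ and $w\to1-c/(1-t)$. Since $h=V(w)/(uw)$,

$$h\to h_0:=\frac1t\Big(1-\frac{ct}{1-c-t}\Big).$$

For small $\varepsilon$, this part of $\Gamma$ and its mirror image enclose $t$, but neither $0$ nor $1$. By (A.2) and the residue theorem,

$$F(N)=\frac1{2\pi ic}\oint\frac{\zeta'(u)}u\,du=\varepsilon.$$

On the rest of $\{f>0\}$, (A.2) gives $h=1+O(\varepsilon)$. By (2.1), $\int(h-1)\,dF=\varepsilon(1/t-1)$. Therefore

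$$\begin{aligned}L^S(H_{\varepsilon,t})&=\varepsilon\log t+\int(h-1)\,dF+\int(\log h-h+1)\,dF\\&=\varepsilon\big[\log(th_0)+1/t-h_0\big]+o(\varepsilon).\end{aligned}$$

This is (3.2). The derivative of its right-hand side is

$$\frac{c^2(1-c-2t)}{(1-c-t)^2(1-c-t-ct)},$$

which is positive for $t<(1-c)/2$. Note that $(1-c)/2<1-\sqrt c$. If $t<t'<(1-c)/2$, then $H_{\varepsilon,t}$ is more spread than $H_{\varepsilon,t'}$, yet it has the smaller loss for small $\varepsilon$. ∎

## C Proofs of Results in Section 4

### C.1 Proof of Theorem 4.1

The maximum exists by Lemma A.1(iii) and weak compactness.

**Upper bound.** Let $s=\operatorname{Tr}(S_n)/p$. Among the spectra supported in $[s/(2\kappa),2\kappa s]$, choose $\widehat H$ whose sample distribution $F_{\widehat H}$ is closest to the empirical one. Closeness means Lévy distance between the laws of the logarithms, up to a tolerance of $1/n$. Make the choice measurably from $S_n/s$, so that it is scale-equivariant. Apply the optimal shrinkage function of $\widehat H$, clipped to the same interval. This is a variant of the plug-in construction of Ledoit and Wolf (2013).

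Take any sequence $\Sigma_n$ with condition number at most $\kappa$. After rescaling and passing to a subsequence, its spectra lie in $[1,\kappa]$ and converge to some $H$. The map $H\mapsto F$ is continuous. It is injective because $F$ determines $\zeta$. Compactness therefore gives $\widehat H\to H$ almost surely.

By Lemma A.1, the estimated shrinkage function converges to the optimal one locally uniformly on $\{f>0\}$. It also stays bounded above and below. By (2.1), the loss converges almost surely to $L(H)$. The loss is at most $C(s+1/s)$, which is uniformly integrable, so the risk converges as well.

**Lower bound.** Fix $H\in\mathcal P_\kappa$. Let $T$ be diagonal, with entries in $[1,\kappa]$ and limiting distribution $H$. Use the prior $\Sigma=WTW'$, with $W$ Haar distributed. Given the data, the orthogonal matrix with columns $o_i=W'v_i$ has Haar density proportional to $e^{-\mathcal H}$, where

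$$\mathcal H=\frac n2\sum_i\lambda_i\,o_i'T^{-1}o_i.$$

This law is invariant under sign changes of the columns. So the posterior means of $\Sigma$ and $\Sigma^{-1}$ are diagonal in the sample eigenbasis, with entries

$$\alpha_i=\mathbb E[o_i'To_i\mid Y_n]\in[1,\kappa],\qquad\beta_i=\mathbb E[o_i'T^{-1}o_i\mid Y_n]\in[1/\kappa,1].$$

The minimal posterior losses are, in order,

$$\frac1p\sum_i\log(\beta_iT_{ii}),\qquad\frac1p\sum_i\log(\alpha_i/T_{ii}),\qquad\frac1p\sum_i\sqrt{\alpha_i\beta_i}-1.$$

For the last one, use $(\widehat\Sigma^{-1})_{ii}\ge1/\widehat\Sigma_{ii}$ in that basis. It thus suffices to prove

$$\alpha_{\lceil pq\rceil}\to\varphi^\circ(F^{-1}(q)),\qquad\beta_{\lceil pq\rceil}\to1/\varphi^*(F^{-1}(q))\qquad\text{in }L^1(dq\otimes\mathbb P).\tag{C.1}$$

Related strengthenings of (2.1) appear in Ding et al. (2024) and Karamikabir and Arashi (2026). We give a direct argument for the posterior means.

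Symmetrizing the posterior integral over the exchange of $o_i$ and $o_j$ shows that $\beta_i\ge\beta_j$ when $\lambda_i\le\lambda_j$; compare Sheena and Takemura (1992). Split the indices into $N$ consecutive blocks of nearly equal size. For a block $B$ of size $k$, let $\bar\alpha_B$ and $\bar\beta_B$ be the block averages. Let $\delta_B$ and $\omega_B$ be the ranges of $\lambda_i$ and $\beta_i$ over $B$. Then $\sum_B\delta_B\le\lambda_p$ and $\sum_B\omega_B\le1$.

Let the orthogonal group $O(k)$ rotate the columns in $B$, and condition the posterior on an orbit. By Jensen's inequality, the relative entropy of the conditional law with respect to Haar measure is at most the Haar mean of $\mathcal H$ minus its conditional mean. Averaged over orbits, this bound is

$$\frac n2\sum_{i\in B}\lambda_i(\bar\beta_B-\beta_i)\le\frac n2\,k\,\delta_B\,\omega_B.$$

On each orbit, $Z=\sum_{i\in B}\operatorname{sign}(\alpha_i-\bar\alpha_B)\,o_i'To_i$ is $2\kappa\sqrt k$-Lipschitz in the Frobenius norm. It is invariant under sign changes, so its Haar law is the same on $O(k)$ and on $SO(k)$. A 1-Lipschitz function on $SO(k)$ is sub-Gaussian with variance proxy $C/k$ (Meckes, 2019, Chapter 5). Hence $Z$ has variance proxy $C\kappa^2$.

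By the variational formula for entropy, the conditional mean of $Z$ exceeds its Haar mean by at most $C\kappa$ times the square root of the relative entropy. Averaging over orbits gives

$$\sum_{i\in B}|\alpha_i-\bar\alpha_B|\le C\kappa\sqrt{nk\,\delta_B\,\omega_B}.$$

By Cauchy–Schwarz, for large $n$,

$$\frac1p\sum_B\sum_{i\in B}|\alpha_i-\bar\alpha_B|\le C\kappa\sqrt{\lambda_p/N},\qquad\frac1p\sum_B\sum_{i\in B}|\beta_i-\bar\beta_B|\le\frac2N.$$

The expectation of $\lambda_p$ is bounded. For fixed $N$, (2.1) and the continuity of $F$ show that the block averages of $v_i'\Sigma^{\pm1}v_i$ converge in $L^1(\mathbb P)$ to the corresponding averages of the limits in (C.1). The same then holds for their conditional expectations $\bar\alpha_B$ and $\bar\beta_B$. Letting $n\to\infty$ and then $N\to\infty$ proves (C.1).

The Bayes risk therefore tends to $L(H)$, and it bounds the minimax risk from below. ∎

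### C.2 Proof of Theorem 4.2

Uniqueness follows from Theorem 3.2.

(i) The set $\{K_H=1/c\}$ is null, being the zero set of a nonzero harmonic function. By (A.3) and dominated convergence, the derivative of $\Phi$ at $H$ toward another spectrum $H'$ is $\int D_H\,d(H'-H)$. A convex functional is minimized exactly where all such derivatives are nonnegative. This is the stated condition.

(ii) Point masses have zero loss, so Theorem 3.2 shows that $H_\kappa$ is not a point mass. Write $D=D_{H_\kappa}$. Lemma B.1, applied with $b=\mathbb 1\{q>1/2\}$ and with $b=1$, shows that $D'$ takes each strict sign on a set of positive $H_\kappa$-measure.

By (i), $D'$ vanishes at support points in $(1,\kappa)$. Also $D'(1)\ge0$ and $D'(\kappa)\le0$ whenever these points are in the support. Hence both endpoints are atoms, and $D'(1)>0>D'(\kappa)$. So no other minimizer of $D$ lies near either endpoint.

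(iii) For $H=\delta_1$, the rays meet $\Omega_H=B_1$ at $r_{1,2}=\cos\theta\mp\sqrt{c-\sin^2\theta}$. Formula (B.1) shows that $D_{\delta_1}$ is smooth near $1$, that $D_{\delta_1}'(1)=0$, and that

$$D_{\delta_1}''(1)=-\frac{16}{\pi c^2}\int_0^{\sqrt c}s^2\sqrt{c-s^2}\,ds=-1.$$

For $H\in\mathcal P_\kappa$, (A.3) shows that $\Omega_H$ and $B_1$ differ only within distance $O(\kappa-1)$ of the circle $|u-1|=\sqrt c$. For $\kappa$ near one, $\partial_t^2K_t$ is bounded there, uniformly in $t\in[1,\kappa]$. Thus $D_H''\to-1$ as $\kappa\to1$, uniformly in $t\in[1,\kappa]$ and $H\in\mathcal P_\kappa$. A strictly concave function has no interior minimizer, so (i) completes the proof. ∎

### C.3 Proof of Theorem 4.3

Constants in this proof depend only on $c$. Write $w(x)=R-iI$, so that $I=c\pi xf(x)$.

**Step 1: An exact identity.** Let $g_0$ be the holomorphic extension of $g$ from the real axis to a neighborhood of the disc $|w-1|\le\sqrt c$. It exists because $w$ and $2w-1+c$ have positive real parts there. Let $\Theta$ be a primitive of $g_0$ that is real on the real axis.

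The function $\Theta(w(z))-\Theta(1)$ is holomorphic on $\mathbb C^+$, continuous up to the real line, real off the support of $F$, and $O(1/z)$ at infinity. It therefore equals $\pi^{-1}\int\operatorname{Im}\Theta(w(x))(x-z)^{-1}dx$. At $z=0$, where $w=1-c$, this reads

$$L_\infty=\frac1{c\pi}\int\Big[\int_0^I\operatorname{Re}g_0(R+iy)\,dy\Big]\frac{dx}x.$$

Subtracting (2.4) gives

$$L_\infty-L(H)=\frac1{c\pi}\int E(R,I)\,\frac{dx}x,\qquad E:=\int_0^I\big[\operatorname{Re}g_0(R+iy)-g(R+iI)\big]dy.\tag{C.2}$$

The last integrand is positive for $0<y<I$. To see this, put $V=2R-1+c$. For Stein's loss the claim is $\log|V+2iy|>\log V$. For the Inverse Stein's loss it is $R^2+y^2<R^2+I^2$. For the symmetrized loss, $V<2R$ implies $0\le\arg(R+iy)\le\arg(V+2iy)$, so

$$\operatorname{Re}\frac{\sqrt{V+2iy}}{R+iy}\ge\frac{\operatorname{Re}\sqrt{V+2iy}}{|R+iy|}>\frac{\sqrt V}{|R+iI|}.$$

This proves (i).

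The function $E$ is real-analytic and odd in $I$. With derivatives taken at $I=0$, Taylor expansion gives

$$E=-\big(\tfrac16g_{RR}+\tfrac12g_{II}\big)I^3+O(I^5)=\tfrac23a(R)I^3+O(I^5).$$

Hence $e:=E/I^3$ extends to a positive continuous function on the closed half-disc, with $e(R,0)=\frac23a(R)$. The cube parallels the formula of Voiculescu (1993) for free Fisher information.

Put $\ell=\log\kappa$ and $\sigma=\ell^{-1}\log x$. Let $\rho(\sigma)=\ell I/(c\pi)$ be the density of $\sigma$ under $F$. For $H\in\mathcal P_\kappa$, (2.3) shows that $\rho$ is supported in $J=[-C/\ell,1+C/\ell]$. Identity (C.2) becomes

$$\ell^2\big(L_\infty-L(H)\big)=\pi^2c^2\int_Je(R,I)\,\rho^3\,d\sigma.\tag{C.3}$$

**Step 2: The real part.** Let $\tilde f$ be the density of $s=\log x$ under $F$. The principal-value formula for $\operatorname{Re}m_F$ gives, almost everywhere,

$$R-r_{F(x)}=c\ \mathrm{PV}\!\int\frac{\operatorname{sign}y}{\exp|y|-1}\,\tilde f(s-y)\,dy.$$

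The kernel is $y^{-1}\mathbb 1\{|y|\le1\}$ plus an integrable function, so convolution with it is bounded on $L^2$. By Cauchy–Schwarz,

$$\int|R-r_{F(x)}|\,dF\le C\int\tilde f^2\,ds=\frac C\ell\int\rho^2\,d\sigma.\tag{C.4}$$

**Step 3: A nearly hardest spectrum.** Take $H^{-1}(q)=\kappa^{\Lambda(q)}$. Then $\ell^{-1}\log t$ has a continuous density $\rho_0$ on $[0,1]$, with $\rho_0(\Lambda(q))=A\,a(r_q)^{-1/3}$. Extend $\rho_0$ continuously by constants outside $[0,1]$.

Suppose $f(x)>0$, and let $\theta=\arg u(x)$. Taking imaginary parts in $w=1+c\int t(u-t)^{-1}dH$ gives

$$\rho(\sigma)=\frac1\pi\int_0^\ell\frac{\sin\theta}{2\cosh(\log|u|-s)-2\cos\theta}\,\rho_0(s/\ell)\,ds.$$

Over the whole line, the fraction integrates to $\pi-\theta$ and has exponential tails, uniformly in $\theta$. Lemma A.1(i) gives $\log|u|=\ell\sigma+O(1)$. Hence $\rho\le\rho_0+o(1)$ uniformly, and $I=O(1/\ell)$.

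By (2.3), $\sigma=\Lambda(q)+O(1/\ell)$ at $x=F^{-1}(q)$. Using (C.4),

$$\int e\,\rho^3\,d\sigma=\int e\,\rho^2\,dF\le\frac23\int_0^1a(r_q)\,\rho_0(\Lambda(q))^2\,dq+o(1)=\frac23A^3+o(1).\tag{C.5}$$

**Step 4: The converse and the shape.** Now let $H$ be a maximizer in $\mathcal P_\kappa$. By (C.3), it also satisfies $\int e\rho^3d\sigma\le\frac23A^3+o(1)$. Since $e$ is bounded below, $\int\rho^3\le C$. It follows that $\int\rho^2\le C$, and that the set $\{I>\ell^{-1/2}\}$ has $F$-measure $O(1/\ell)$. Define

$$\eta:=a(R)^{1/3}\rho\,\mathbb 1\{I\le\ell^{-1/2}\},\qquad\eta_0:=a(r_{F(x)})^{1/3}\rho=A\,\frac{d}{d\sigma}\Lambda\big(F(\kappa^\sigma)\big).$$

By (C.4), $\int|\eta-\eta_0|\,d\sigma\to0$, so $\int\eta\,d\sigma\to A$. The continuity of $e$ gives

$$\int e\,\rho^3\,d\sigma\ge\Big(\frac23-o(1)\Big)\int_J\eta^3\,d\sigma.$$

Since $\eta^3=3A^2\eta-2A^3+(\eta-A)^2(\eta+2A)$ and the length of $J$ tends to one,

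$$\int_J\eta^3\,d\sigma\ge A^3+2A\int_J(\eta-A)^2\,d\sigma-o(1).$$

Together with (C.3) and (C.5), this proves (ii). It also shows that $\int_J(\eta-A)^2d\sigma\to0$. Integrating $\eta_0$ then gives $\Lambda(F(\kappa^\sigma))-\sigma\to0$ uniformly on $J$. Setting $\kappa^\sigma=F^{-1}(q)$ and applying (2.3) proves (iii). ∎
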